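# A short convergence proof for the extrapolated gradient algorithm in ℓ¹-TV image restoration

Claude

*Autonomous unpublished manuscript*

A short proof is given for the convergence of the Arrow–Hurwicz type algorithm of Clason, Jin and Kunisch for ℓ¹-TV image restoration. The leading point is regarded as a prediction of the next iterate. The error in the predicted gradient step is a linear function of three consecutive residuals, which are controlled by the quadratic part of the Lagrangian. This replaces the estimates between successive iterates on which earlier proofs rest. For sufficiently small step sizes, convergence to a saddle point follows for every real extrapolation parameter $\rho$, whereas the original theorem requires $\rho>1/2$.

## 1. Introduction

This note concerns an algorithm for recovering an image from blurred data $f$ with impulsive noise. Clason, Jin and Kunisch [2] relax the ℓ¹-TV model by a splitting with parameter $\mu>0$ and pass to the dual problem

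$$
(\mathcal P_\mu^*)\qquad \min_{p\in B(1),\,q\in B(\alpha)}\ \frac\mu4|K^*p|^2+\frac\mu4|\operatorname{div}q|^2-\langle p,f\rangle\quad\text{s.t.}\quad K^*p=\operatorname{div}q,
$$

where $K$ is the blurring operator and $\alpha>0$ the regularization parameter. They apply a variant of Popov's method [9] to the augmented Lagrangian. Each of the three variables has its own step size, and the leading step of the multiplier carries an extra factor $\rho$. Their main result [2, Theorem 3.1] states that, for $\rho>1/2$ and all sufficiently small step sizes, the iterates converge to a saddle point.

The proof in [2, Appendix A] extends Popov's argument for $\rho=1$ and a common step size, of which Orabona [8, Section 4] has recently given a concise account. That argument discards the nonnegative term supplied by monotonicity. The change in the gradient must then be absorbed by the distances between iterates and leading points. This takes a Lipschitz estimate, a triangle inequality, Young's inequality and a shifted summation. In [2], six such distances are tracked, together with a cross term that leads to the condition $|1-1/\rho|<1$. The later analyses of the case $\rho=1$ in [4, 5] also compare successive iterates.

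Here we keep the discarded term. It dominates the square of a residual $r^k$, and the error in the predicted gradient step is a linear function of $r^k$, $r^{k-1}$ and $r^{k-2}$. The chain of estimates above is thereby replaced by the boundedness of one linear map. Since $\rho$ is only a coefficient of this map, it needs no separate treatment and no restriction.

The other ingredients are known. The one-step estimate in Lemma 3.2 is the usual extragradient inequality [6, 7], read in terms of predictions as in [10], and the passage to the limit is the quasi-Fejér argument [3]. Both are proved below. The idea that a quadratic term stabilizes descent-ascent methods goes back to the chapter by Arrow and Solow in [1]. The closest work in this direction is that of Zhu, Chen, Zhang and Wen [13]. They use the penalty term to treat general extrapolation coefficients in schemes with one proximal step per variable, by means of a potential function with cross terms. A relation between multiplier extrapolation and augmentation is studied in [11]. We are not aware of an earlier use of the present argument for the two-projection algorithm of [2].

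After fixing notation, we describe the saddle points in Section 2. Section 3 contains the algorithm, the theorem and its proof. Appendix A, which is not needed for the theorem, shows that the explicit step size bound in the proof of [2] can also be recovered.

### Notation

Let $X=\mathbb R^{n\times n}$ and $Y=\mathbb R^{2\times n\times n}$, and let $f\in X$. On these spaces and their products, $\langle\cdot,\cdot\rangle$ and $|\cdot|$ are the Euclidean inner product and norm. Of the operators $K:X\to X$ and $\operatorname{div}:Y\to X$ we use only linearity.

The sets $B(1)\subset X$ and $B(\alpha)\subset Y$ are the closed balls of radii $1$ and $\alpha$ in the pointwise maximum norm, either isotropic or anisotropic. Their product $B$ is convex and compact, with $0$ in its interior. We write

$$
x=(p,q),\qquad z=(x,\lambda),\qquad S=B\times X,
$$

$$
Tx=(K^*p,\operatorname{div}q),\qquad Ax=K^*p-\operatorname{div}q .
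$$

Finally, $P$ is the Euclidean projection onto $S$. It acts separately on $p$, $q$ and $\lambda$, and leaves $\lambda$ unchanged.

## 2. Saddle point problem

For $c\ge0$, the augmented Lagrangian of $(\mathcal P_\mu^*)$ is

$$
\mathcal L(x,\lambda)=\frac\mu4|Tx|^2-\langle p,f\rangle+\langle\lambda,Ax\rangle+\frac c2|Ax|^2 .
$$

The algorithm in [2] uses $c=\mu$. We collect the partial gradients in

$$
(2.1)\qquad F(z):=(\mathcal L_x,-\mathcal L_\lambda)=\Big(\frac\mu2T^*Tx+A^*(\lambda+cAx)-(f,0),\ -Ax\Big).
$$

Since $\mathcal L$ is convex in $x$ and affine in $\lambda$, a point $z^*\in S$ is a saddle point on $S$ if and only if

$$
(2.2)\qquad \langle F(z^*),z-z^*\rangle\ge0\qquad\text{for all }z\in S .
$$

**Lemma 2.1.** *A saddle point exists. Every saddle point $z^*=(x^*,\lambda^*)$ satisfies $Ax^*=0$ and*

$$
(2.3)\qquad 2\langle F(z),z-z^*\rangle\ge\mu\,|T(x-x^*)|^2\qquad\text{for all }z=(x,\lambda)\in S .
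$$

*Proof.* The cost in $(\mathcal P_\mu^*)$ has a minimizer $x^*$ on the nonempty compact set $B\cap\ker A$, and its negative gradient at $x^*$ lies in the normal cone to this set. If the relative interiors of two convex sets meet, the normal cone to their intersection is the sum of their normal cones [12, Corollary 23.8.1]. Here they meet at $0$, so the negative gradient is a normal vector to $B$ plus some $A^*\lambda^*$. Together with $Ax^*=0$, this is (2.2).

For any saddle point, varying $\lambda$ in (2.2) gives $Ax^*=0$. Moreover, by (2.2) and (2.1),

$$
\langle F(z),z-z^*\rangle\ge\langle F(z)-F(z^*),z-z^*\rangle=\frac\mu2|T(x-x^*)|^2+c\,|A(x-x^*)|^2 .\qquad\square
$$

## 3. Convergence of the algorithm

With respect to the blocks $(p,q,\lambda)$, set $\Gamma=\operatorname{diag}(\gamma_p,\gamma_q,\gamma_\lambda)$ and $R=\operatorname{diag}(1,1,\rho)$. Algorithm 1 of [2] computes iterates $z^k$ and leading points $\bar z^k$ by

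$$
(3.1)\qquad z^{k+1}=P\big(z^k-\Gamma F(\bar z^k)\big),\qquad \bar z^{k+1}=P\big(z^{k+1}-\Gamma RF(\bar z^k)\big),
$$

starting from $z^0=\bar z^0=0$. The following result contains [2, Theorem 3.1].

**Theorem 3.1.** *Let $\alpha,\mu>0$, $c\ge0$ and $\rho\in\mathbb R$. There is a number $\gamma_0>0$, depending only on $\mu$, $c$, $\rho$ and the norms of $K$ and $\operatorname{div}$, with the following property. For all $\gamma_p,\gamma_q,\gamma_\lambda\in(0,\gamma_0)$ and all $z^0,\bar z^0\in S$, the sequence $\{z^k\}$ defined by (3.1) converges to a saddle point of $\mathcal L$ on $S$.*

### 3.1. Prediction errors

We use the inner product $(u,v)_\Gamma=\langle\Gamma^{-1}u,v\rangle$ and denote its norm by $\|\cdot\|$. The projection inequality holds in each block, and hence

$$
(3.2)\qquad (u-Pu,\,Pu-v)_\Gamma\ge0\qquad\text{for all }u\text{ and all }v\in S .
$$

For $k\ge1$, the leading point can be written as

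$$
(3.3)\qquad \bar z^k=P\big(z^k-\Gamma F(\bar z^k)+e^k\big),\qquad e^k:=\Gamma\big(F(\bar z^k)-RF(\bar z^{k-1})\big).
$$

Apart from the *prediction error* $e^k$, this is the formula for $z^{k+1}$.

**Lemma 3.2.** *For every saddle point $z^*$ and every $k\ge1$,*

$$
(3.4)\qquad \|z^{k+1}-z^*\|^2+\|z^k-\bar z^k\|^2+2\langle F(\bar z^k),\bar z^k-z^*\rangle\le\|z^k-z^*\|^2+\|e^k\|^2 .
$$

*If $\sum_k\|e^k\|^2<\infty$, then $\{z^k\}$ converges to a saddle point.*

*Proof.* Let $g=\Gamma F(\bar z^k)$. Applying (3.2) to the projections that give $z^{k+1}$ and $\bar z^k$, and expanding, we obtain

$$
\begin{aligned}
0&\le2(z^k-g-z^{k+1},\,z^{k+1}-z^*)_\Gamma+2(z^k-g+e^k-\bar z^k,\,\bar z^k-z^{k+1})_\Gamma\\
&=\|z^k-z^*\|^2-\|z^{k+1}-z^*\|^2-\|z^k-\bar z^k\|^2-2(g,\bar z^k-z^*)_\Gamma+\|e^k\|^2-\|\bar z^k-z^{k+1}-e^k\|^2 .
\end{aligned}
$$

This gives (3.4). By (2.3), all three terms on its left-hand side are nonnegative.

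If $\sum_k\|e^k\|^2<\infty$, summing (3.4) shows that $\{z^k\}$ is bounded and that $z^k-\bar z^k\to0$. Choose a subsequence $z^{k_i}\to\tilde z$. In the limit, (3.3) becomes $\tilde z=P(\tilde z-\Gamma F(\tilde z))$, so $\tilde z$ satisfies (2.2) by (3.2). Now (3.4) with $z^*=\tilde z$ yields

$$
\sup_{k\ge k_i}\|z^k-\tilde z\|^2\le\|z^{k_i}-\tilde z\|^2+\sum_{k\ge k_i}\|e^k\|^2\longrightarrow0\qquad(i\to\infty).\qquad\square
$$

### 3.2. Proof of Theorem 3.1

Fix a saddle point $z^*$, and set $r^k=T(\bar x^k-x^*)$ and $a^k=A\bar x^k$. Since $Ax^*=0$, the vector $a^k$ is the difference of the two components of $r^k$.

The multiplier updates in (3.1) are $\lambda^{k+1}=\lambda^k+\gamma_\lambda a^k$ and $\bar\lambda^{k+1}=\lambda^{k+1}+\rho\gamma_\lambda a^k$. For $k\ge2$, these and (2.1) give

$$
\begin{aligned}
\bar\lambda^k-\bar\lambda^{k-1}&=\gamma_\lambda\big((1+\rho)a^{k-1}-\rho a^{k-2}\big),\\
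\Gamma^{-1}e^k&=\Big(\frac\mu2T^*(r^k-r^{k-1})+A^*\big(\bar\lambda^k-\bar\lambda^{k-1}+c(a^k-a^{k-1})\big),\ \ \rho a^{k-1}-a^k\Big).
\end{aligned}
$$

Thus $\Gamma^{-1}e^k$ is a linear function of $(r^k,r^{k-1},r^{k-2})$, with norm bounded uniformly for $\gamma_\lambda\le1$. If all step sizes are below $\gamma_0\le1$, it follows that

$$
(3.5)\qquad \|e^k\|^2\le\gamma_0|\Gamma^{-1}e^k|^2\le C\gamma_0\big(|r^k|^2+|r^{k-1}|^2+|r^{k-2}|^2\big),
$$

where $C>0$ depends only on $\mu$, $c$, $\rho$ and the norms of $K$ and $\operatorname{div}$.

Take $\gamma_0=\min\{1,\mu/(6C)\}$ and let $E_N=\sum_{k=2}^N\|e^k\|^2$. Summing first (3.5), and then (3.4) combined with (2.3), we find

$$
2E_N\le\mu\sum_{k=0}^N|r^k|^2\le\mu|r^0|^2+\mu|r^1|^2+\|z^2-z^*\|^2+E_N .
$$

Hence $E_N$ is bounded independently of $N$, and Lemma 3.2 completes the proof. $\square$

**Remark 3.3.** The experiments in [2] use $\rho=1/2$, which the theorem there excludes. Theorem 3.1 covers this value for small step sizes. It also covers $\rho=0$, where the multiplier is not extrapolated at all. It does not assert that the particular step sizes used in those experiments are admissible.

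## 4. Conclusion

The convergence theorem of [2] follows from the standard extragradient inequality and the observation that the prediction error depends linearly on the residuals. The argument uses the quadratic terms of the Lagrangian and the fact that the multiplier is unconstrained. In return, it needs no comparison of successive iterates, and it applies to every real $\rho$ once the step sizes are small enough. The largest admissible step sizes are not determined here.

## A. An explicit step size bound

The proof in [2] does not use the quadratic structure, and it yields an explicit value of $\gamma_0$ for $\rho>1/2$. Both features can be recovered from Lemma 3.2, by adapting the treatment of $\rho=1$ in [4, 5].

**Proposition A.1.** *Let $F$ in (3.1) be any monotone map on $S$ with Euclidean Lipschitz constant $L$, and assume that (2.2) has a solution. Let $\rho>1/2$, $\theta=|1-1/\rho|$ and $z^0,\bar z^0\in S$. If the step sizes are positive and $2L\max\{\gamma_p,\gamma_q,\gamma_\lambda\}<1-\theta$, then $\{z^k\}$ converges to a solution of (2.2).*

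*Proof.* Lemma 3.2 remains valid with solutions of (2.2) in place of saddle points. Indeed, its proof uses only that $F$ is continuous, that a solution exists, and that $\langle F(z),z-z^*\rangle\ge0$ on $S$ for every solution $z^*$. The last property follows from monotonicity.

Put $\delta=L\max\{\gamma_p,\gamma_q,\gamma_\lambda\}$, so that $\Gamma F$ is $\delta$-Lipschitz in the norm $\|\cdot\|$. Since $P$ leaves the multiplier unchanged,

$$
e^k=\Gamma\big(F(\bar z^k)-F(\bar z^{k-1})\big)+(1-1/\rho)\,(0,0,\bar\lambda^k-\lambda^k).
$$

Since $P$ is nonexpansive in each block, (3.1) and (3.3) give $\|z^k-\bar z^{k-1}\|\le\|e^{k-1}\|$ for $k\ge2$. Therefore

$$
\|e^k\|\le(\theta+\delta)\|z^k-\bar z^k\|+\delta\|e^{k-1}\| .
$$

The coefficients sum to $\theta+2\delta<1$, so by the Cauchy–Schwarz inequality the same estimate holds with all three norms squared. Summing and using (3.4), we obtain for $E_N=\sum_{k=2}^N\|e^k\|^2$ that

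$$
E_N\le(\theta+\delta)\big(\|z^2-z^*\|^2+E_N\big)+\delta\big(\|e^1\|^2+E_N\big).
$$

Hence $E_N$ is bounded, and Lemma 3.2 applies. $\square$

The bound in [2, Appendix A] is $(1-\theta)/(9L')$, where $L'$ is the largest of the Lipschitz constants of $\mathcal L_p$, $\mathcal L_q$ and $\mathcal L_\lambda$. One can take $L=3L'$, whether these constants refer to the Euclidean norm or to the sum of the block norms. Proposition A.1 therefore includes that range of step sizes.
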